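# Sharp Thresholds for the Existence, Detection and Defense of Unlearnable Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearnable examples are meant to make a training set useless by slightly perturbing every sample, but successive constructions have been broken by new defenses. We determine the poison budget at which unlearnable examples can resist every defense. Suppose that some network classifies the clean data with $\ell_p$ margin $\gamma$, and that each sample is moved by at most $\epsilon$. The critical ratio is
$$\epsilon/\gamma=2^{-\max(1/p,\,1-1/p)},$$
which equals $1/2$ for $\ell_\infty$ and $1/\sqrt2$ for $\ell_2$. Above it, there are tasks on which every learner needs exponentially many samples to beat random guessing. Below it, there are none. The transition is abrupt: polynomially many samples give arbitrarily small error when the ratio is below $1/2$ in $\ell_\infty$, or below $0.696$ in $\ell_2$. For linearly separable data, we find the exact thresholds for both random guessing and complete defense in every $\ell_p$ norm. Detection remains possible up to ratio $1$, so it is strictly easier than defense. The budget range covered by the guarantee of adversarial training is optimal exactly when $p\in\{1,\infty\}$.

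## 1 Introduction

Deep networks are often trained on data collected without consent. *Unlearnable examples* (Feng et al. 2019; Huang et al. 2021) offer data owners a protection: each sample is slightly perturbed before release, so that a model trained on the released data fails on clean data. The owner acts first and the learner chooses a method afterwards. The protection is therefore reliable only if it holds against every method.

Zhu, Yu and Gao (2024) showed experimentally that existing unlearnable examples can be detected by simple networks, and they built a defense from their detector. They also proved that a sufficiently large class-wise poison keeps a dataset linearly separable under adversarial training. They asked for tighter criteria on the poison budget, for certified defenses, and for unlearnable examples that resist detection and defense.

We study these questions with no restriction on the learner. The relevant parameter is the ratio $\rho=\epsilon/\gamma$ of the poison budget to the margin of the clean data. If $\rho<1/2$, exact adversarial training is a complete defense (Tao et al. 2021). If $\rho>1$, the poison can carry samples across the true decision boundary. Between these values, every poisoned sample keeps its true label, but the guarantee of adversarial training no longer applies. We locate the transition inside this range.

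Our contributions are the following.

- **Existence.** Unlearnable examples that reduce every defense to random guessing exist above $\rho=2^{-\max(1/p,1-1/p)}$, and not below it. For linearly separable data, the threshold is the reciprocal of Franchetti's constant. In $\ell_\infty$, an optimal attack is a random class-wise poison.
- **Defense.** For every $1<p<\infty$ and every class of networks, we give a certified defense that works beyond $\rho=1/2$. In $\ell_2$, its budget is within $2\%$ of optimal. For linearly separable data, its budget is exactly optimal for every $p$.
- **Detection.** A margin test detects every harmful poison with $\rho<1$. Hence there is a range of budgets in which all harmful poisons can be detected, while some cannot be defended against with subexponentially many samples.

## 2 Related work

**Unlearnable examples.** Their effect has been attributed to linear shortcuts (Yu et al. 2022; Zhu, Yu and Gao 2024) and to reduced mutual information between features (Zhu et al. 2026). Liu, Wang and Gao (2024) study a game against a victim who minimizes a prescribed loss. Wang et al. (2025) certify low accuracy for classifiers whose parameters lie in a specified set around a surrogate. Our lower bounds cover all learning algorithms, with unlimited computation.

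**Attack detection.** The detectors of Zhu, Yu and Gao (2024) look for data that are unusually easy to fit. Ours looks for a loss of margin. It is elementary, and its purpose is the comparison with defense. Tramèr (2022) relates detection to classification for test-time attacks, with a factor of two between the radii.

**Poison defense.** The closest earlier result is due to Tao et al. (2021), who bound the clean risk by the adversarial risk on the poisoned data. Wang, Mianjy and Arora (2021) analyze stochastic gradient descent under poisoning. Our proofs borrow three general ideas. Averaging pairwise distances is the classical route to Jung-type theorems in $L_p$ (Wells and Williams 1975; see also Naor and Oleszkiewicz 2019). Removing correlations by conditioning is known as correlation rounding (Raghavendra and Tan 2012). Subsampling against adaptive adversaries is studied by Blanc et al. (2022).

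## 3 Notations and definitions

**Notations.** Fix $1\le p\le\infty$ and $1/p+1/q=1$. We write $\|\cdot\|$ for the $\ell_p$ norm. For a random vector $V$, let $\|V\|_{L_p}=(\mathbb E\|V\|^p)^{1/p}$, with the essential supremum if $p=\infty$. Labels are $\pm1$. Clean and poisoned inputs lie in a finite set $\mathcal X\subset\mathbb R^d$, such as the set of 8-bit images.

**Tasks.** A *model* is a 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$. Any network $F$, Lipschitz or not, defines the model
$$f(x)=\operatorname{dist}(x,\{F\le0\})-\operatorname{dist}(x,\{F>0\}),$$
truncated to $[-\gamma,\gamma]$. Then $yf(x)\ge\gamma$ says that $F$ predicts $y$ throughout the open ball of radius $\gamma$ around $x$.

A *task* consists of $\mathcal X$, a finite class $\mathcal F$ of models, a margin $\gamma>0$ and a poison budget $\epsilon=\rho\gamma>0$. Its *size* is $L=\log(2|\mathcal X||\mathcal F|)$. For networks, this is at most of the order of the number of bits in an input and in the weights. The task is *linear* if all its models are affine.

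A distribution on $\mathcal X\times\{\pm1\}$ is *clean* if some $f\in\mathcal F$ satisfies $yf(x)\ge\gamma$ almost surely. By Sauer's lemma, the class of all affine models can be replaced by a finite one with the same clean distributions and $L=O(d\log(2|\mathcal X|))$.

**Attacks and defenses.** A sample $(x_i,y_i)_{i\le N}$ is drawn i.i.d. from a clean distribution. The attacker sees the whole sample and replaces each $x_i$ by some $z_i\in\mathcal X$ with $\|z_i-x_i\|\le\epsilon$. A *defense* knows the task, receives $(z_i,y_i)_{i\le N}$, and outputs an arbitrary, possibly randomized, classifier. Define
$$\mathrm{Err}_N=\inf_{\text{defense}}\ \sup_{\text{clean distribution, attack}}\mathbb E[\text{clean test error}].$$

**Three constants.** Let
$$J_p=2^{\max(1/p,1/q)},\qquad C_p=\sup\|U-\mathbb EU\|_{L_p},\qquad K_p=\sup\|U-2\mathbb EU\|_{L_p},$$
where $U$ ranges over finitely valued real random variables with $\|U\|_{L_p}\le1$. Then $C_2=K_2=1$, $C_1=C_\infty=2$ and $K_1=K_\infty=3$.

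The number $C_p$ is Franchetti's constant (Franchetti 1990; Shargorodsky and Sharia 2020). For $1<p<\infty$,
$$C_p=\max_{0<\beta<1}\big(\beta^{p-1}+(1-\beta)^{p-1}\big)^{1/p}\big(\beta^{q-1}+(1-\beta)^{q-1}\big)^{1/q},$$
and $C_p>1$ unless $p=2$. The triangle inequality gives $K_p\ge2C_p-1$.

## 4 Detection of unlearnable examples

**Algorithm 1 (Margin Test).** Search for $f\in\mathcal F$ with $y_if(z_i)\ge\gamma$ for all $i$. If there is one, output $\operatorname{sign}f$. Otherwise, raise an alarm.

**Theorem 4.1.** *Algorithm 1 never raises an alarm on unpoisoned data. If $\rho<1$, then under any attack it outputs a classifier of clean error greater than $\alpha$ with probability at most $|\mathcal F|e^{-\alpha N}$.*

*If $\rho\ge1$, there is a linear task on which every learner can be forced to have expected error at least $1/4$ by a poisoned sample that is distributed exactly as an unpoisoned one.*

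The proof is in Appendix A.1.

## 5 Certified defense of unlearnable examples

Adversarial training requires a classifier to be correct on the whole ball around each poisoned sample. This is more than a defense needs. The clean samples must have margin $\gamma$ under one common model, which restricts where they can lie. The next theorem uses this restriction.

**Theorem 5.1.** *Suppose that one of the following holds:*

- *(a) $\rho<2/(2+J_p)$;*
- *(b) $p=2$ and $\rho<4/\sqrt{33}=0.696\ldots$;*
- *(c) the task is linear and $\rho<2/(1+K_p)$.*

*Then there is a constant $A$, depending only on $p$ and $\rho$, such that $\mathrm{Err}_N\le3\alpha$ whenever $0<\alpha\le1/2$ and $N\ge L^2\alpha^{-A}$.*

The proof is in Appendix A.2. If no defense works, the minimax theorem yields a random test point that receives opposite labels from two plausible models. We condition this configuration until further information about the models barely changes its means. The geometry of $\ell_p$ then rules it out.

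**Remark 5.2.** For $1<p<\infty$ we have $J_p<2$, so (a) goes strictly beyond $\rho=1/2$ for every class of networks.

## 6 Criteria of the poison budget for unlearnability

We first show that unlearnable examples can resist all defenses.

**Theorem 6.1.** *Fix $p$ and $\rho$. In each case below, there is $c>0$ such that, for all large $d$, some task in $\mathbb R^d$ of size $O(d)$ satisfies the stated bound for every $N\ge1$.*

- *(a) If $\rho>1/J_p$, then $\mathrm{Err}_N\ge\frac12-Ne^{-cd}$. The clean data are classified with margin $\gamma$ by ReLU networks of constant depth with $O(d)$ units.*
- *(b) If $\rho>1/C_p$, then $\mathrm{Err}_N\ge\frac12-Ne^{-cd}$ for a linear task.*
- *(c) If $\rho>2/(1+K_p)$, then $\mathrm{Err}_N\ge\frac14-Ne^{-cd}$ for a linear task.*

Part (c) matches Theorem 5.1(c). The following algorithm matches (a) and (b). An *explanation* of a poisoned dataset is a tuple $e=(f^e,x_1^e,\dots,x_N^e)\in\mathcal F\times\mathcal X^N$ with $\|x_i^e-z_i\|\le\epsilon$ and $y_if^e(x_i^e)\ge\gamma$ for all $i$. Let $\chi(t)$ be $t/(\gamma+2\epsilon)$ truncated to $[-1,1]$.

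**Algorithm 2 (Explanation Game).** Find a distribution $\mu$ on explanations that maximizes
$$\min_e\ \mathbb E_{e'\sim\mu}\ \frac1N\sum_{i=1}^N\chi\big(y_if^{e'}(x_i^e)\big).$$
At a test point $x$, predict $+1$ with probability $\frac12+\frac12\mathbb E_{e'\sim\mu}\chi(f^{e'}(x))$.

**Theorem 6.2.** *For every task, clean distribution and attack, Algorithm 2 has expected clean error at most*
$$\frac12-\frac{1-J_p\rho}{2(1+2\rho)}+\sqrt{\frac{\log|\mathcal F|}{2N}}.$$
*For linear tasks, $J_p$ can be replaced by $C_p$.*

Theorems 6.1 and 6.2 are proved in Appendices A.3 and A.4.

**The three thresholds.** Consider either all tasks or all linear tasks in $\ell_p$, and allow a number of samples polynomial in $L$.

- Let $\rho_{\rm def}$ be the supremum of the ratios at which every fixed positive error can be achieved.
- Let $\rho_{\rm unl}$ be the supremum of those at which some fixed error below $1/2$ can be achieved.
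- Define $\rho_{\rm det}$ like $\rho_{\rm def}$, but let the learner raise an alarm at no cost, provided that it never does so on unpoisoned data.

**Corollary 6.3.** *The thresholds are as follows.*

| Tasks | $\rho_{\rm def}$ | $\rho_{\rm unl}$ | $\rho_{\rm det}$ |
|---|---|---|---|
| All, $p\in\{1,\infty\}$ | $1/2$ | $1/2$ | $1$ |
| All, $p=2$ | in $[4/\sqrt{33},\,1/\sqrt2]$ | $1/\sqrt2$ | $1$ |
| All, any $p$ | in $[2/(2+J_p),\,1/J_p]$ | $1/J_p$ | $1$ |
| Linear, any $p$ | $2/(1+K_p)$ | $1/C_p$ | $1$ |

**Class-wise poisons in $\ell_\infty$.** The attack of Theorem 6.1(b) works at ordinary image sizes. Take $d=3072$, $\epsilon=8/255$ and $\gamma=12/255$. Draw a secret $a\in\{\pm\epsilon\}^d$ with independent entries, each positive with probability $0.1$. A clean sample is $x=y(a-a')$, where $a'$ is a fresh copy of $a$. The class-wise poison $-ya$ turns it into $-ya'$, which is independent of the secret.

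The average of the coordinates where $a$ is positive is a linear model. It has margin $\gamma$ unless $a'$ is positive on more than a quarter of those coordinates. By Chernoff's bound, this has probability at most
$$\big(0.9+0.1e^{-\mathrm{KL}(0.25\|0.1)}\big)^{3072}<e^{-27}.$$
The coupling in Lemma A.5 then shows that, with $50{,}000$ samples, no defense can guarantee expected accuracy above $1/2+10^{-7}$.

## 7 Conclusion

Unlearnable examples can defeat every defense while leaving each sample strictly on the correct side of the true decision boundary. We found the exact budget at which this becomes possible in every $\ell_p$ norm, both for networks and for linearly separable data. Such examples remain detectable until the budget reaches the margin.

**Limitations and future work.** The thresholds are worst-case statements about clean distributions with a known margin. They do not say that a particular dataset can be made unlearnable. Our defenses use few samples, but we do not claim that they are computationally efficient. For general networks and $1<p<\infty$, we only bound $\rho_{\rm def}$. Remark A.6 shows that in $\ell_2$ it is strictly smaller than $\rho_{\rm unl}$, and its exact value remains open.

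## A Proofs

**Lemma A.1.** *Let $U$ be a finitely valued random vector with $\|U\|\le1$, and let $U'$ be an independent copy. Then*
$$\mathbb E\|U-U'\|\le J_p,\qquad\mathbb E\|U-\mathbb EU\|\le C_p,\qquad\mathbb E\|U-2\mathbb EU\|\le K_p.$$

*Proof.* For $p=\infty$, use the triangle inequality. On scalar random variables, the linear map $U\mapsto U-U'$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By the Riesz–Thorin theorem, its norm on $L_p$ is at most $J_p$. The other two scalar bounds hold by definition. Sum the $p$-th powers over the coordinates and apply Jensen's inequality. ∎

### A.1 Proof of Theorem 4.1

On unpoisoned data, the true model passes the test. If $\rho<1$, any model that passes satisfies $y_if(x_i)\ge\gamma-\epsilon>0$ for all $i$. A fixed model of error greater than $\alpha$ does so with probability at most $e^{-\alpha N}$. A union bound proves the first part.

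For $\rho\ge1$, take $\mathcal X=\{0,\pm\gamma,\pm2\gamma\}$ and the models $x\mapsto x-s$ with $s\in\{0,\pm\gamma\}$. Let $\mathcal D_s$ be the clean distribution with $y$ uniform and $x=s+y\gamma$. Translation by $-s$ turns $\mathcal D_s$ into $\mathcal D_0$. The point $0$ has mass $1/2$ under both $\mathcal D_\gamma$ and $\mathcal D_{-\gamma}$, with opposite labels. Hence the two expected errors sum to at least $1/2$. ∎

### A.2 Proof of Theorem 5.1

Rescale so that $\epsilon=1$ and $\gamma=1/\rho$. Call $(f,x,z,y)\in\mathcal F\times\mathcal X^2\times\{\pm1\}$ *valid* if $\|x-z\|\le1$ and $yf(x)\ge\gamma$. Say that $f$ *explains* $(z,y)$ if this holds for some $x$. The *Bayes error* of a law $P$ on valid quadruples is $\sum_x\min_yP(x,y)$.

A *collision* is a law $\nu$ of a tuple $W=(x,f_+,z_+,f_-,z_-)$ in which $(f_y,x,z_y,y)$ is valid for both labels $y$. Given $W$, draw $(f_y^*,x_y^*)$ afresh from the conditional law of $(f_y,x)$ given $z_y$. The conditional law of $W$ given $f_y^*$ is again a collision, denoted $\nu|f_y^*$.

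**Lemma A.2.** *For all $B,\tau>0$, there is $A_0$ with the following property. Let $0<\alpha\le1/2$. Suppose that some law $P$ on valid quadruples has mutual information $I(f;z,y)\le\alpha^{A_0}$ and Bayes error greater than $\alpha$. Then, for every function $\Phi$ from collisions to $[0,B]$, there is a collision $\nu$ such that, for both $y$:*

1. *$f_y^*$ explains $(z_{-y},-y)$ with probability at least $1-\tau$;*
2. *$\mathbb E\,\Phi(\nu|f_y^*)\le\Phi(\nu)+\tau$.*

*Proof.* Put $\lambda=\tau/(2\log3)$ and $A_0=4+12e^{B/\lambda}/\tau$. Under $P$, let $\pi$ be the law of $f$, let $Q$ be the law of $(z,y)$, and let $Q_y$ be the law of $z$ given $y$. By Pinsker's inequality, the law of $(f,z,y)$ is within total variation distance $\eta=\alpha^{A_0/2}\le\alpha/2$ of $\pi\otimes Q$.

For a collision $\nu$, define
$$D_y(\nu)=\mathrm{KL}\big(\operatorname{law}(f_y,z_y)\,\|\,\pi\otimes Q_y\big),\qquad H(\nu)=1+D_+(\nu)+D_-(\nu).$$
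Identifying variables with their laws, we have
$$D_y=I(f_y;z_y)+\mathrm{KL}(f_y\|\pi)+\mathrm{KL}(z_y\|Q_y).\tag{1}$$

*An initial collision.* Multiply $P$ by $\min\{1,\pi(f)Q(z,y)/P(f,z,y)\}$ to obtain a measure $P'$. This removes mass at most $\eta$. Thus $\min_yP'(x,y)$ has total mass at least $\alpha/2$. Draw $x$ proportionally to this minimum, and draw each $(f_y,z_y)$ from $P'(\cdot\mid x,y)$.

In the resulting collision $\nu_0$, the law of $(f_y,z_y)$ is pointwise at most $(2/\alpha)\,\pi\otimes Q_y$. Therefore
$$H(\nu_0)\le1+2\log(2/\alpha)\le6\log(1/\alpha).$$

*An almost extremal collision.* On collisions with finite $H$, let $\Psi=\Phi-\lambda\log H\le B$. Choose $\nu$ with $\Psi(\nu)\ge\Psi(\nu_0)$ and $\Psi(\nu)\ge\sup\Psi-\tau/2$. The first condition gives
$$H(\nu)\le6e^{B/\lambda}\log(1/\alpha).\tag{2}$$

Since $f_y^*$ depends on $W$ only through $z_y$, we have $I(f_y^*;W)=I(f_y;z_y)\le D_y$. For either label $y'$, it follows that
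$$\mathbb E\,D_{y'}(\nu|f_y^*)=D_{y'}(\nu)+I(f_y^*;f_{y'},z_{y'})\le D_{y'}(\nu)+D_y(\nu).$$
Hence $\mathbb E\,H(\nu|f_y^*)\le3H(\nu)$. Near-maximality of $\Psi(\nu)$ and concavity of the logarithm give
$$\mathbb E\,\Phi(\nu|f_y^*)-\Phi(\nu)\le\tau/2+\lambda\log3=\tau.$$
This proves property 2.

*Explaining the opposite label.* Let $E_y$ be the set of pairs $(f,z)$ for which $f$ does not explain $(z,y)$. Under $P$, the model always explains $(z,y)$, and each label has probability at least $\alpha$. Thus $(\pi\otimes Q_y)(E_y)\le\eta/\alpha$. By (1) and data processing,
$$\mathrm{KL}\big(\operatorname{law}(f_y^*,z_{-y})\,\|\,\pi\otimes Q_{-y}\big)\le D_++D_-.$$
Any probability measures $R,S$ and event $E$ satisfy $R(E)\log(1/S(E))\le\mathrm{KL}(R\|S)+\log2$. Together with (2), this gives
$$\Pr[(f_y^*,z_{-y})\in E_{-y}]\le\frac{H(\nu)}{(A_0/2-1)\log(1/\alpha)}\le\tau.\qquad∎$$

**Lemma A.3.** *Under any hypothesis of Theorem 5.1, there is $A_0=A_0(p,\rho)$ such that, for $0<\alpha\le1/2$, every law on valid quadruples with $I(f;z,y)\le\alpha^{A_0}$ has Bayes error at most $\alpha$.*

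*Proof.* In each case we choose $\Phi$ and show that properties 1 and 2 of Lemma A.2 cannot both hold once $\tau$ is small in terms of $p$ and $\rho$. Write $u_y=x-z_y$ and $u_y^*=x_y^*-z_y$. Given $z_y$, these are i.i.d. vectors in the unit ball.

For (a) and (b), define a vector $v=v(f_+^*,z_-)$ as follows. If $f_+^*$ explains $(z_-,-1)$, choose $\|v\|\le1$ with $f_+^*(z_-+v)\le-\gamma$. Otherwise let $v=0$. Since $f_+^*(x_+^*)\ge\gamma$, property 1 gives
$$\Pr\big[\|x_+^*-z_--v\|\ge2\gamma\big]\ge1-\tau.\tag{3}$$

**Case (a).** Take $\Phi=0$. We have $x_+^*-z_--v=(u_+^*-u_+)+u_--v$. By (3) and Lemma A.1, $2\gamma(1-\tau)\le J_p+2$. This is false for small $\tau$.

**Case (b).** Write $|V|^2=\mathbb E\|V\|^2$. Let $a_y=\mathbb E[u_y\mid z_y]$ and $r_y=u_y-a_y$, and take
$$\Phi(\nu)=|a_+|^2+|a_-|^2\le2.$$
By symmetry between the labels, assume that $t:=|r_+|\le|r_-|$. With $b=|a_-|$, this gives $t^2\le1-b^2$.

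By Pythagoras, conditioning on $f_+^*$ increases the expectation of $|a_y|^2$ by $|\mathbb E[r_y\mid z_y,f_+^*]|^2$. Property 2 therefore gives $|\mathbb E[r_-\mid z_-,f_+^*]|\le\sqrt\tau$.

Put $\bar v=\mathbb E[v\mid W]$ and $s=|\bar v|$. Since $v$ is a function of $(f_+^*,z_-)$, the quantity $\mathbb E\langle r_-,\bar v\rangle=\mathbb E\langle r_-,v\rangle$ is at most $\sqrt\tau$ in absolute value. Consequently,
$$|u_--\bar v|^2\le1+2bs+s^2+2\sqrt\tau,\qquad|v-\bar v|^2\le1-s^2.$$

The vector $r^*=u_+^*-a_+$ satisfies $\mathbb E[r^*\mid W]=0$ and $|r^*|=t$. Decompose
$$x_+^*-z_--v=\big[r^*-(v-\bar v)\big]+\big[u_--\bar v-r_+\big].$$
The first bracket has mean zero given $W$, and the second is a function of $W$. They are therefore orthogonal. Apply (3), and then the inequality $(t+h)^2\le(1+k)t^2+(1+1/k)h^2$ with $k=3/4$ and $k=3/2$:
$$
\begin{aligned}
4\gamma^2(1-\tau)&\le(t+|v-\bar v|)^2+(t+|u_--\bar v|)^2\\
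&\le\tfrac{17}4(1-b^2)+\tfrac73(1-s^2)+\tfrac53\big(1+2bs+s^2+2\sqrt\tau\big)\\
&=\tfrac{33}4-\big(\tfrac{17}4b^2-\tfrac{10}3bs+\tfrac23s^2\big)+\tfrac{10}3\sqrt\tau.
\end{aligned}
$$
The quadratic form in parentheses is nonnegative, because $\frac{17}4\cdot\frac23>(\frac53)^2$. For small $\tau$, this contradicts $4\gamma^2>33/4$.

**Case (c).** For $p\in\{1,\infty\}$, this is case (a). Otherwise, let $\Delta=z_+-z_-=u_--u_+$ and take $\Phi(\nu)=\|\mathbb E\Delta\|^p\le2^p$. Below, $o(1)$ tends to zero with $\tau$, at a rate depending only on $p$ and $\rho$.

Fix $y$ and put $V=\mathbb E[\Delta\mid f_y^*]$. Property 2 says that $\|V\|_{L_p}^p-\|\mathbb EV\|^p\le\tau$. We claim that
$$\|V-\mathbb EV\|_{L_p}=o(1).\tag{4}$$
Suppose that this norm exceeds $\xi>0$. Then $\xi/2<\|V\|_{L_p}\le2$. Let $\delta_p$ be the modulus of uniform convexity of $L_p$. It applies to random vectors in $\ell_p^d$, independently of $d$. Jensen's inequality and uniform convexity give
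$$\|\mathbb EV\|\le\big\|\tfrac12(V+\mathbb EV)\big\|_{L_p}\le\big(1-\delta_p(\xi/2)\big)\|V\|_{L_p}.$$
This forces $\tau\ge(\xi/2)^p\delta_p(\xi/2)>0$, which proves (4).

Let $w_y^*$ be the weight vector of $f_y^*$, so that $\|w_y^*\|_q\le1$. If $f_y^*$ explains $(z_{-y},-y)$, then $-yf_y^*(z_{-y})\ge\gamma-1$. Also, $yf_y^*(x_y^*)\ge\gamma$, and $x_y^*-z_{-y}=u_y^*+y\Delta$ has norm at most $3$. Property 1 therefore gives
$$\mathbb E\,y\langle w_y^*,u_y^*+y\Delta\rangle\ge2\gamma-1-o(1).$$
Since $\mathbb E\langle w_y^*,\Delta\rangle=\mathbb E\langle w_y^*,V\rangle$, equation (4) lets us replace $\Delta$ by $\mathbb E\Delta$ at a cost of $o(1)$. Hence, for both $y$,
$$\mathbb E\|u_y+y\,\mathbb E\Delta\|\ge2\gamma-1-o(1).$$

Finally, let $\sigma$ be an independent uniform sign and let $U=\sigma u_\sigma$. Then $2\mathbb EU=-\mathbb E\Delta$, so $U-2\mathbb EU=\sigma(u_\sigma+\sigma\mathbb E\Delta)$. Lemma A.1 gives $K_p\ge2\gamma-1-o(1)$. This contradicts $2\gamma>1+K_p$. ∎

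*Proof of Theorem 5.1.* Take $A_0$ from Lemma A.3, and let $m=\lceil L\alpha^{-A_0-1}\rceil$.

A *scenario* consists of a model $f$ and a list of $N$ triples $(x,z,y)$ that are valid with $f$. There are finitely many scenarios. A *rule* maps $m$ pairs $(z,y)$ to a function $\mathcal X\to[0,1]$, giving the probability of predicting $+1$. In a scenario, draw $m+1$ triples independently and uniformly from the list. The *loss* of a rule is its expected error on the last pair $(x,y)$, when it is given the first $m$ pairs $(z,y)$.

Fix any prior on scenarios, and let $T_t$ denote the first $t$ observed pairs. By the chain rule, some $t<m$ satisfies
$$I(f;z_{t+1},y_{t+1}\mid T_t)\le\frac{\log|\mathcal F|}m\le\alpha^{A_0+1}.$$
By Markov's inequality, with probability at least $1-\alpha$ over $T_t$, Lemma A.3 applies to the conditional law of $(f,x_{t+1},z_{t+1},y_{t+1})$. The rule that outputs the Bayes classifier of this law has average loss at most $2\alpha$.

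The rules form a compact convex set, and the loss is affine in the rule. By the minimax theorem, a single rule has loss at most $2\alpha$ in every scenario.

The defense applies this rule to $m$ poisoned samples chosen uniformly with replacement. Whatever the attacker does, the true model and the triples $(x_i,z_i,y_i)$ form a scenario. The expected error on the clean training sample is therefore at most $2\alpha$.

The rule has at most $(2|\mathcal X|)^m\le e^{mL}$ possible outputs, fixed before the sample is drawn. By Hoeffding's maximal inequality, the expected test error exceeds the expected training error by at most $\sqrt{mL/(2N)}$. This is at most $\alpha$ when $N\ge L^2\alpha^{-A_0-3}$. ∎

### A.3 Proof of Theorem 6.1

A *block* consists of a finitely valued secret $\theta$ and finitely valued random vectors $X_y,Z_y\in\mathbb R^r$, for $y=\pm1$, such that
$$Z_y\text{ is independent of }\theta,\qquad\|X_y-Z_y\|_{L_p}\le1.$$
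For $p<\infty$, its *separation* is
$$\Gamma=\Big(\mathbb E_\theta\,W_p^p\big(\operatorname{law}(X_+\mid\theta),\operatorname{law}(X_-\mid\theta)\big)\Big)^{1/p},$$
where $W_p$ is the Wasserstein distance for the $\ell_p$ norm. For $r=1$ and any $p$, its *linear separation* is $\Gamma_{\rm lin}=\|\mathbb E[X_+-X_-\mid\theta]\|_{L_p}$.

Take $k$ independent secrets $\Theta=(\theta_1,\dots,\theta_k)$. Given $\Theta$, define a law $P_\Theta$ of $(x,z,y)$ as follows. The label $y$ is uniform. The pairs $(x_j,z_j)_{j\le k}$ are drawn independently from the laws of $(X_y,Z_y)$ given $\theta=\theta_j$. On $\mathbb R^{rk}$ we use the norm $k^{-1/p}\|\cdot\|$, which only rescales the data.

**Lemma A.4.** *Let $\epsilon>1$ and $0<2\gamma<\Gamma$. There are $c>0$, independent of $k$, and models $f_\Theta$ defined by ReLU networks of constant depth with $O(k)$ units, such that*
$$\mathbb E_\Theta\,P_\Theta\big[\|x-z\|>\epsilon\ \text{ or }\ yf_\Theta(x)<\gamma\big]\le3e^{-ck}.$$
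*If instead $0<2\gamma<\Gamma_{\rm lin}$, the same holds with affine models.*

*Proof.* Given $y$, the triples $(\theta_j,x_j,z_j)$ are i.i.d. and finitely valued, so Hoeffding's inequality applies to the averages below. In particular, $\|x-z\|>\epsilon$ has exponentially small probability, which is zero if $p=\infty$.

*Affine models.* By duality, choose $w(\theta)$ with $\|w\|_{L_q}<1$ and $\mathbb E[w(\theta)(X_+-X_-)]>2\gamma$. Set
$$f_\Theta(t)=\frac1k\sum_jw(\theta_j)t_j-\frac12\mathbb E[w(\theta)(X_++X_-)].$$
Its Lipschitz constant is the empirical $L_q$ norm of the numbers $w(\theta_j)$. For either label, the mean of $yf_\Theta(x)$ exceeds $\gamma$. Thus, outside events of exponentially small probability, $f_\Theta$ is 1-Lipschitz and $yf_\Theta(x)\ge\gamma$. When $f_\Theta$ is not 1-Lipschitz, replace it by zero.

*Networks.* Kantorovich duality gives functions $\phi_\theta^\pm$ on the conditional supports of $X_\pm$ with
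$$\phi_\theta^+(a)+\phi_\theta^-(a')\le\|a-a'\|^p,\qquad\mathbb E\,\phi_\theta^y(X_y)=\Gamma^p/2.$$
Here we added opposite constants to make the two expectations equal. Define
$$\psi_\theta(t)=\max_a\big[\phi_\theta^+(a)-2^{p-1}\|t-a\|^p\big].$$
Since $\|a-a'\|^p\le2^{p-1}(\|t-a\|^p+\|t-a'\|^p)$, every $a$ in the conditional support of $X_y$ satisfies
$$y\psi_\theta(t)\ge\phi_\theta^y(a)-2^{p-1}\|t-a\|^p.\tag{5}$$

Truncate $\psi_\theta$ at $\pm\max|\phi^\pm_\theta|$. This preserves (5) and makes $\psi_\theta$ constant outside a bounded set. Let $\delta=(\Gamma^p/2-2^{p-1}\gamma^p)/3>0$. Approximate $\psi_\theta$ uniformly within $\delta$ by a continuous piecewise linear function $\tilde\psi_\theta$ with finitely many pieces. Every such function is computed by a ReLU network (Arora et al. 2018), whose size here does not depend on $k$.

Let $F_\Theta(t)=\frac1k\sum_j\tilde\psi_{\theta_j}(t_j)$. Except with exponentially small probability, $\frac1k\sum_j\phi_{\theta_j}^y(x_j)\ge\Gamma^p/2-\delta$. In that event, (5) gives $yF_\Theta(t)\ge\delta>0$ whenever $\|t-x\|\le\gamma$. Take $f_\Theta$ to be the model defined by $F_\Theta$. ∎

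**Lemma A.5.** *In each of the following situations, the stated bound holds for some $c>0$ and some task of size $O(d)$ in every large dimension $d$.*

1. *A block has separation greater than $2/\rho$, and $X_+,X_-$ have the same unconditional law. Then $\mathrm{Err}_N\ge\frac12-Ne^{-cd}$.*
2. *Two blocks, indexed by $\sigma=\pm1$, have separation greater than $2/\rho$. The laws of $Z_+$, $Z_-$ and $X_\sigma$ in block $\sigma$ do not depend on $\sigma$. Then $\mathrm{Err}_N\ge\frac14-Ne^{-cd}$.*

*The models are those of Lemma A.4. With linear separation in place of separation, the task is linear.*

*Proof.* Choose $\epsilon>1$ so that Lemma A.4 applies with $\gamma=\epsilon/\rho$. Take $k=\lfloor d/r\rfloor$ and pad with zero coordinates. Let $\mathcal X$ consist of all possible values of $x$ and $z$, and let $\mathcal F$ consist of all the models $f_\Theta$. Then $L=O(d)$. In situation 2, we first draw one uniform $\sigma$ and use that block throughout.

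Condition $P_\Theta$ on the event that $\|x-z\|\le\epsilon$ and $yf_\Theta(x)\ge\gamma$. If this event has probability zero, use the conditioned law of another secret. The marginal of $(x,y)$ is now clean, and drawing $z$ given $(x,y)$ is a legal attack. We can couple $N$ training triples and one test triple from this law with unconditioned ones. Averaged over the secrets, the coupling fails with probability at most $3(N+1)e^{-ck}$. After decreasing $c$, it therefore suffices to prove the bounds $1/2$ and $1/4$ for the unconditioned laws.

Under those laws, the poisoned training set is independent of the secrets, and hence of the test pair. In situation 1, the test input is independent of its label once the secrets are averaged out. Every defense therefore has average error $1/2$.

In situation 2, condition on the event that the test label equals $\sigma$, which has probability $1/2$. The label is then uniform and independent of the test input. Every defense has average error at least $1/4$. ∎

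It remains to construct the blocks. In (b) and (c), the secret is a finitely valued real variable $\theta=U$ with $\|U\|_{L_p}\le1$, and $U'$ is an independent copy.

**Part (b).** Let
$$X_y=y(U-U'),\qquad Z_y=-yU'.$$
The variables $X_\pm$ have the same law, and $\Gamma_{\rm lin}=2\|U-\mathbb EU\|_{L_p}$. This can be arbitrarily close to $2C_p$, so Lemma A.5(1) applies.

**Part (c).** Let $V=(U-2\mathbb EU)/\|U-2\mathbb EU\|_{L_p}$. In block $\sigma$, let
$$X_\sigma=\sigma(U-U'),\qquad X_{-\sigma}=\sigma(U'-V),\qquad Z_y=-yU'.$$
The two displacements $X_y-Z_y$ are $\sigma U$ and $-\sigma V$, so both have $L_p$ norm at most $1$. In both blocks,
$$\mathbb E[X_+-X_-\mid U]=U-2\mathbb EU+V.$$
Thus $\Gamma_{\rm lin}=1+\|U-2\mathbb EU\|_{L_p}$. This can be arbitrarily close to $1+K_p$, so Lemma A.5(2) applies.

**Part (a).** For $p\in\{1,\infty\}$, use (b). For the other values of $p$, we construct blocks in which $X_\pm$ have the same law and $\Gamma$ is at least $2J_p-o(1)$. Given the secret, the two classes lie almost entirely in one coset of a lattice. Transporting one class to the other then costs more than the distance between their means.

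*The case $2\le p<\infty$.* Let $Z_-$ be uniform on $\{2,6,\dots,4n-2\}$. Let $\theta,\zeta$ be uniform signs, with all three variables independent. Put
$$Z_+=Z_-+2\zeta,\qquad X_-=Z_--\theta,$$
and let $X_+$ be $Z_++\theta$ truncated to $[1,4n-1]$. Then $|X_y-Z_y|=1$, and both $X_y$ are uniform on the odd integers in $[1,4n-1]$.

The truncation changes $X_+$ by $2$ with probability $1/(2n)$. By the triangle inequality, it changes $\Gamma$ by $o(1)$ as $n\to\infty$. Without it, under any coupling given $\theta$, the difference $S=X_+-X_-$ lies in $4\mathbb Z$ and has mean $2\theta$. Therefore
$$\mathbb E|S|^p\ge4^{p-1}\mathbb E|S|\ge2\cdot4^{p-1}.$$
This gives $\Gamma\ge2^{2-1/p}-o(1)=2J_p-o(1)$.

*The case $1<p<2$.* Let $\theta$ be uniform on $\{1,\dots,r\}$, and let $e_1,\dots,e_r$ be the standard basis. Let $B,B'\in\mathbb Z^r$ be the occupancy vectors of $n$ and $n+1$ balls thrown uniformly into $r$ bins, independently of $\theta$. Given $B'$, couple $\theta$ maximally with an index $\iota$ of law $B'/(n+1)$. Put
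$$Z_+=2B,\qquad X_+=2B+e_\theta,\qquad Z_-=2B',\qquad X_-=2B'-e_\iota.$$
The index $\iota$ is distributed as the bin of a random ball. Hence $(B'-e_\iota,\iota)$ has the law of $(B,\theta)$, and so $X_-$ has the law of $X_+$.

For fixed $r$, the law of large numbers gives $\Pr[\iota\ne\theta]\to0$ as $n\to\infty$. Replacing $\iota$ by $\theta$ therefore changes $\Gamma$ by $o(1)$. After this replacement, under any coupling given $\theta$, we have $X_+-X_-=2S$ with $S=B+e_\theta-B'$. This is an integer vector whose entries sum to zero, so
$$\|S\|_p^p\ge\|S\|_1\ge2S_\theta,\qquad\mathbb ES_\theta=1-1/r.$$
Thus $\Gamma\ge2\big(2(1-1/r)\big)^{1/p}-o(1)$. Taking $r$ and then $n$ large brings this bound arbitrarily close to $2J_p$. Lemma A.5(1) completes the proof. ∎

**Remark A.6.** For general tasks in $\ell_2$, we have $\rho_{\rm def}<\rho_{\rm unl}$. Let $\theta$ be a uniform bit, and read each triple below at a common uniformly random position, independent of $\theta$.

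| | $Z_+$ | $X_+$ | $Z_-$ | $X_-$ |
|---|---|---|---|---|
| $\theta=0$ | $(-18,9,9)$ | $(-15,0,0)$ | $(-9,-9,18)$ | $(-10,-10,31)$ |
| $\theta=1$ | $(-18,9,9)$ | $(-15,15,15)$ | $(-9,-9,18)$ | $(-15,-15,21)$ |

Here $\mathbb E|X_y-Z_y|^2=42$ for both labels, and $X_+$ is uniform on $\{0,\pm15\}$. The monotone coupling is optimal on the line, so the squared separation is $337$. Divide all entries by $\sqrt{42}$ to obtain a block. Form a second block by replacing $(X_y,Z_y)$ with $(-X_{-y},-Z_{-y})$. Lemma A.5(2) then gives
$$\rho_{\rm def}\le2\sqrt{42/337}<1/\sqrt2.$$
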